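# Minimum state sampling for safe self-triggered control of uncertain systems: a tower trade-off with sensor accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many state samples a self-triggered controller needs, in the worst case, to keep a system with $p$ unknown parameters safe on a finite horizon. The dynamics are Lipschitz and disturbance-free, the parameters enter linearly and lie in a known compact set, and the bounded input may vary between samples. First, we construct a mechanism that predicts the closed-loop state within a small tolerance $\varepsilon$ from $2p-1$ samples of accuracy polynomial in $\varepsilon$, with no excitation condition. For $1\le h\le p-1$, the count drops to $2p-1-h$ if the inverse sensor error is a tower of $h$ exponentials in a power of $1/\varepsilon$. We then construct, for each $p$, a plant with a safe set of width proportional to $\varepsilon$ on which these tower heights are necessary for every deterministic controller. On this plant, fewer than $p$ samples fail even when they are exact. Outside the transition ranges of sensor accuracy, the two bounds give the worst-case number of samples exactly.

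**Keywords:** Self-triggered control, safety, parametric uncertainty, sample complexity, lower bound.

## 1. Introduction

Safety-critical controllers often receive their measurements over a limited channel. Control barrier functions (CBFs) [2] enforce safety when the model and the state are known, and adaptive CBFs [3] allow unknown parameters. In a disturbance-free plant with a known initial state, those parameters are the only reason to measure at all. It is therefore natural to ask how many measurements they force.

Shangguan et al. [1] combine a parameter identifier, a robust CBF, an online critic and a self-triggered mechanism for a drift $\omega(x)\theta$ with unknown $\theta\in\mathbb R^p$. They measure communication by the number of state samples, and report 118 samples in place of 15,000 on an example with $p=3$. Building on [4,5], their trigger limits the distance between the state and its last sample. A threshold of at most $\varepsilon$ on that distance forces at least $\|x(T)-x(0)\|/\varepsilon-1$ samples on $[0,T]$. Their identifier also integrates the state continuously and requires finite excitation. This leaves open how low the count can go when every measurement is counted and the controller may use its model between samples.

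Triggered least-squares identifiers [6] come closest to a count that depends on $p$ alone. In [7], and in the safety-triggered design [8], the estimate changes at most $p$ times without persistent excitation. However, these schemes monitor and integrate the state continuously, so they bound updates and not measurements. Self-triggered adaptive predictive control is treated in discrete time in [9].

Counts of point measurements are known in identification. Sontag [10] proved that $2p+1$ generic exact experiments separate all distinguishable parameters of an analytic system, in analogy with the observability theorem of Aeyels [11]. He also showed that $p$ experiments suffice locally near generic parameters, and that the global statement fails for general smooth parametrizations. Baranowski [12,13] studies the number and timing of noisy samples in minimax state reconstruction. Our task differs from these: the state must be predicted causally along one closed-loop trajectory, with no analyticity, genericity or identifiability. We know of no earlier bound for this task that depends only on $p$.

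This paper makes three contributions, all for disturbance-free Lipschitz plants with linear parameters, on a finite horizon and for small $\varepsilon$.

1. We show that $2p-1$ samples of polynomial accuracy keep the prediction error below $\varepsilon$ under any well-posed bounded feedback law. Each further exponential in accuracy saves one sample, down to $p$ (Theorem 1).
2. We deduce safety for any law that satisfies a slightly shifted CBF inequality along the prediction. The compensation term and the excitation condition of [1] are not needed (Corollary 1).
3. We construct a plant on which every one of these exponentials is necessary for safety, for all deterministic controllers (Theorem 2 and Corollary 2).

Several tools are borrowed. Prediction between samples comes from model-based networked control [14], and removing one parameter direction per event appears in [7,15]. The lower bound uses an adversary in the style of mistake bounds [16], clock-driven differential equations [17], and the erasure of intermediate values from reversible computing [18].

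**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\mathbb I_p$ is the identity matrix. We write $\exp_0(a)=a$ and $\exp_{h+1}(a)=e^{\exp_h(a)}$. The function $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$.

## 2. Preliminaries and problem formulations

Consider the uncertain system
$$\dot x=f(x)+\omega(x)\theta+\rho(x)u,\qquad x(0)=x_0\in\mathbb R^n,\quad t\in[0,T],\tag{1}$$
with input $u\in\mathcal U$ and a constant unknown parameter $\theta\in\Theta\subset\mathbb R^p$. Everything else is known. The term $f$ collects the part of the drift whose coefficients are known.

**Assumption 1.** For some $L\ge1$, the maps $f,\omega,\rho$ are bounded by $L$ and $L$-Lipschitz on $\mathbb R^n$. The sets $\Theta$ and $\mathcal U$ are compact, and their elements have norm at most $L$.

A locally Lipschitz plant that operates in a bounded region can be modified outside that region to satisfy the conditions on $f,\omega,\rho$.

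### 2.1. Safe self-triggered controllers

Let $\mathcal D=\{x:s(x)\ge0\}$ be the safe set. A *sample of accuracy* $\sigma\ge0$ at time $t_j$ is a vector $\breve x_j$ with $\|\breve x_j-x(t_j)\|\le\sigma$. We set $t_0=0$ and $\breve x_0=x_0$, and do not count this initial value.

**Definition 1.** A *self-triggered controller* is a deterministic rule which, given $\breve x_0,\dots,\breve x_j$, either selects $t_{j+1}\in[t_j,T]$ and a measurable input on $[t_j,t_{j+1}]$, or stops sampling and selects the input on $[t_j,T]$. It is *safe* if $x(t)\in\mathcal D$ on $[0,T]$ for all $\theta\in\Theta$ and all samples of accuracy $\sigma$. Its *sample count* is the supremum of the number of samples over these runs.

### 2.2. Minimum sampling problem

Between samples we run the predictor
$$\dot{\hat x}=f(\hat x)+\omega(\hat x)\hat\theta+\rho(\hat x)u,\qquad \dot{\hat\theta}=0,\quad\hat\theta\in\Theta.\tag{2}$$
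A *feedback law* is a causal map from the signal $(\hat x,\hat\theta)$ to inputs in $\mathcal U$. We require it to be well posed, meaning that after any past its loop with (2) has a solution up to time $T$. The law may contain a critic, a safety filter or a zero-order hold.

**Problem 1.** Given a tolerance $\varepsilon$ and an accuracy $\sigma$, find the least number of samples that keeps $\|x-\hat x\|\le\varepsilon$ on $[0,T]$ for every plant and feedback law. Determine whether safety alone can be achieved with fewer.

The problem poses two challenges. (a) A sample is a nonlinear function of $\theta$, so it need not remove a parameter direction. (b) A lower bound must defeat every adaptive choice of times, although each sample shows the whole state.

## 3. Self-triggered mechanism

This section addresses challenge (a). Throughout it, Assumption 1 holds and $\varepsilon\le1$. The constants $c$, $\gamma_0$ and $C,C_1,C_2\ge1$ depend only on $L$ and $T$, and $C$ may change from line to line.

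### 3.1. Rounds and prediction error

The mechanism works in rounds. A round starts at a time $t_*$ with three pieces of data: a sample $\breve x_*$, a set $\Theta_*\subset\Theta$ containing $\theta$, and a subspace $E\subset\mathbb R^p$ with orthogonal projector $P$. The data have *width* $\delta>0$ if $\delta\ge\sigma$ and
$$\|(\mathbb I_p-P)(\vartheta-\vartheta')\|\le\delta\qquad\text{for all }\vartheta,\vartheta'\in\Theta_*.\tag{3}$$
Thus $E$ holds the directions that have not yet been measured.

The controller resets $\hat x(t_*)=\breve x_*$, picks $\hat\theta\in\Theta_*$, and simulates (2) with the feedback law up to $T$. It applies the resulting input until the round ends. From the simulation it computes
$$B(t)=\int_{t_*}^t\omega(\hat x(\tau))P\,d\tau,\qquad D(t)=\max_{t_*\le\tau\le t}\|B(\tau)\|.$$

A *candidate* is a solution of the plant equation under this input, with parameter in $\Theta_*$ and value at $t_*$ within $\sigma$ of $\breve x_*$. Both $\hat x$ and the true trajectory are candidates during the round. The parameter set of the next round consists of the parameters of those candidates that pass within $\sigma$ of the new samples.

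**Lemma 1.** *Let $x,x'$ be candidates with parameters $\vartheta,\vartheta'$, and put $\Delta=x-x'$ and $v=\vartheta-\vartheta'$. Then*
$$\|\Delta(t)-B(t)v\|\le C\Big(\delta+\int_{t_*}^t\|\Delta\|+\|v\|\int_{t_*}^t\|x'-\hat x\|\Big),\tag{4}$$
$$\|x(t)-\hat x(t)\|\le C_1\big(\delta+D(t)\big).\tag{5}$$

*Proof.* Subtracting the two equations gives $\|\dot\Delta-\omega(x')v\|\le C\|\Delta\|$. By (3),
$$\|\omega(x')v-\omega(\hat x)Pv\|\le L\|v\|\,\|x'-\hat x\|+L\delta .$$
Integrating and using $\|\Delta(t_*)\|\le2\delta$ yields (4). For $x'=\hat x$ the last term of (4) vanishes. Since $\|v\|\le2L$ and $D$ is nondecreasing, Gronwall's inequality gives (5). ∎

A round that takes samples will produce a nonzero matrix $M$ with $M=MP$. A leading unit right singular vector $\mathbf n$ of $M$ lies in $E$ and satisfies $\|Mv\|\ge\|M\|\,|\mathbf n^\top v|$. We pass to the subspace $E'=E\cap\mathbf n^\perp$. Its projector $P'$ satisfies
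$$\|(\mathbb I_p-P')v\|\le\delta+\frac{\|Mv\|}{\|M\|}\qquad\text{for all }v\in\Theta_*-\Theta_*.\tag{6}$$

We say that a round *succeeds with width* $\delta'$ if two conditions hold. The prediction error stays at most $\varepsilon$ during the round. The round either lasts until $T$, or ends with data of width $\delta'$ and with $\dim E$ reduced by one.

### 3.2. Triggering rule with two samples

Two nearby samples give a difference quotient, which is almost linear in $\theta$.

**Lemma 2.** *There is $c>0$ such that, if $\sqrt\sigma\le\delta\le c\varepsilon$, a round with at most two samples succeeds with width $C\delta/\varepsilon$.*

*Proof.* Put $K=4LC_1$ and $g(t)=\varepsilon e^{K(t-T)}$. Let $a$ be the first time in $[t_*,T]$ at which $\|\omega(\hat x(a))P\|\ge g(a)$, and set $a=T$ if there is none. For $t\le a$ we have $D(t)\le g(t)/K$. Hence, for small $c$, (5) gives
$$\|x(t)-\hat x(t)\|\le C_1\delta+\frac{g(t)}{4L}\le\frac\varepsilon2,\qquad t\le a.\tag{7}$$
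All candidates have speed at most $C$, so the error remains at most $\varepsilon$ for a further time $\delta$. If $a+\delta>T$, no sample is needed.

Otherwise, sample at $a$ and at $a+\delta$, and end the round. Let $\breve x$ be the sample at $a$, and put $M=\omega(\breve x)P$. By (7), for small $c$,
$$\|M\|\ge g(a)-L\sigma-LC_1\delta-\tfrac14g(a)\ge\tfrac12\varepsilon e^{-KT}.$$
Take two candidates that agree with both samples. On $[a,a+\delta]$ they stay within $C\delta$ of $\breve x$, so $\|\dot\Delta-\omega(\breve x)v\|\le C\delta$. At both endpoints $\|\Delta\|\le2\sigma\le2\delta^2$. Integration gives $\|\omega(\breve x)v\|\le C\delta$, and (3) then gives $\|Mv\|\le C\delta$. The claim follows from (6). ∎

### 3.3. Triggering rule with one sample

A single sample is almost linear in $\theta$ if most of the uncertainty arose just before it. Such a moment exists whenever $D$ crosses enough scales in bounded time.

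**Lemma 3.** *Let $0<\gamma\le1/2$ and $I=\lceil T/\gamma\rceil$, and put $d_i=\varepsilon\gamma^{I-i}/(2C_1)$ for $0\le i\le I$. If $\delta\le d_0$, a round with at most one sample succeeds with width $C_2\gamma$. There is $\gamma_0\in(0,1/2]$ such that, if moreover $\dim E=1$ and $\gamma=\gamma_0$, it succeeds with width $C\delta/d_0$.*

*Proof.* By (5), the error is at most $\varepsilon$ as long as $D\le d_I$. If $D(T)<d_I$, no sample is needed.

Otherwise let $\tau_i$ be the first time at which $D=d_i$. Some $i\ge1$ satisfies $\tau_i-\tau_{i-1}\le T/I\le\gamma$. Sample at $b=\tau_i$, end the round, and put $M=B(b)$. Then $\|M\|=d_i$, $\delta\le\gamma d_i$, and
$$\int_{t_*}^bD\le Td_{i-1}+\gamma d_i=(T+1)\gamma d_i.\tag{8}$$

Take two candidates that agree with the sample. By (5) and (8), $\int_{t_*}^b\|x'-\hat x\|\le C\gamma d_i$. Substituting this into (4) and applying Gronwall's inequality gives
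$$\|\Delta(t)\|\le C\big(\delta+\|v\|(D(t)+\gamma d_i)\big),\qquad t\le b.$$
By (8) again, $\int_{t_*}^b\|\Delta\|\le C(\delta+\gamma d_i\|v\|)$. Since $\|\Delta(b)\|\le2\delta$, inequality (4) at $t=b$ yields $\|Mv\|\le C(\delta+\gamma d_i\|v\|)$. Then (6) gives
$$\|(\mathbb I_p-P')v\|\le C\big(\delta/d_i+\gamma\|v\|\big).\tag{9}$$

The right side is at most $C_2\gamma$, which proves the first claim. If $\dim E=1$, then $P'=0$ and the left side equals $\|v\|$. For $\gamma_0=1/(2C)$, with $C$ as in (9), the last term can be absorbed on the left. This gives $\|v\|\le2C\delta/d_0$. ∎

### 3.4. Sample count and safety guarantee

Define the accuracies
$$\sigma_0(\varepsilon)=\varepsilon^{4p+2},\qquad \sigma_h(\varepsilon)=\frac1{\exp_h(\varepsilon^{-7})}\quad(h\ge1).$$

**Theorem 1.** *Suppose that Assumption 1 holds. There is $\varepsilon_0=\varepsilon_0(L,T,p)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le h\le p-1$ and $0\le\sigma\le\sigma_h(\varepsilon)$. Then every feedback law can be run on the predictor (2) by a self-triggered controller that takes at most*
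$$2p-1-h$$
*samples, resets $(\hat x,\hat\theta)$ at most $p$ times, and guarantees $\|x-\hat x\|\le\varepsilon$ on $[0,T]$.*

*Proof.* Define widths backwards by $\delta_{p-1}=\varepsilon^3$ and
$$\delta_{k-1}=\begin{cases}\exp(-\delta_k^{-2}),&p-h\le k\le p-1,\\ \varepsilon^2\delta_k,&1\le k\le p-h-1.\end{cases}$$

We first check that $\sigma\le\delta_0^2$. For $h=0$ this holds because $\delta_0=\varepsilon^{2p+1}$. For $h\ge1$, put $Y_i=1/\delta_{p-1-i}$, so that $Y_0=\varepsilon^{-3}$ and $Y_i=\exp(Y_{i-1}^2)$ for $1\le i\le h$. For small $\varepsilon$, induction gives $Y_i^{7/3}\le\exp_i(\varepsilon^{-7})$. Therefore
$$\delta_0^{-2}\le\varepsilon^{-4p}Y_h^2\le Y_h^{7/3}\le\exp_h(\varepsilon^{-7}).$$

The initial data, with $\Theta_*=\Theta$ and $E=\mathbb R^p$, have width $\delta_0$. Round $k$ starts with width $\delta_{k-1}$ and proceeds as follows, for $\varepsilon$ small.

- If $k\le p-h-1$, use Lemma 2. The new width is $C\varepsilon\delta_k\le\delta_k$.
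- If $p-h\le k\le p-1$, use Lemma 3 with $\gamma=\delta_k/C_2$. Since $\delta_k\le\varepsilon^3$, we have $\ln(1/d_0)\le C\delta_k^{-1}\ln(1/\delta_k)\le\delta_k^{-2}$. Hence $\delta_{k-1}\le d_0$, and the new width is $\delta_k$.
- If $k=p$, use Lemma 3 with $\gamma=\gamma_0$. Here $d_0$ is a constant multiple of $\varepsilon$, so the new width is $C\varepsilon^2$.

After round $p$ we have $P=0$. By (5), the error is then at most $C\varepsilon^2\le\varepsilon$ up to time $T$. The number of samples is at most $2(p-h-1)+h+1=2p-1-h$. ∎

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) Let $s$ be continuously differentiable and $L_s$-Lipschitz, let $\alpha$ be an extended class $\mathcal K_\infty$ function, and suppose that $\mu:=(2p+1)L_s\varepsilon\le s(x_0)$. If the feedback law satisfies*
$$\nabla s(\hat x)\big(f(\hat x)+\omega(\hat x)\hat\theta+\rho(\hat x)u\big)\ge-\alpha\big(s(\hat x)-\mu\big)\tag{10}$$
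*along the prediction, then the controller is safe.*

*(ii) Let the feedback law be a Lipschitz dynamic state feedback, fixed independently of $\varepsilon$. Then the state, the input and any quadratic cost on $[0,T]$ differ by $O(\varepsilon)$ from their values under continuous exact measurement.*

*Proof.* By (10), between resets $s(\hat x)$ cannot decrease while it is below $\mu$. Each of the at most $p$ resets moves $\hat x$ by at most $\varepsilon+\sigma\le2\varepsilon$. Hence $s(\hat x)\ge\mu-2pL_s\varepsilon=L_s\varepsilon$, and so $s(x)\ge0$.

In (ii), the plant and the feedback form a Lipschitz system driven by a measurement error of size at most $\varepsilon$. Gronwall's inequality gives the claim. ∎

**Remark 1.** In [1, Theorem 1], the CBF inequality contains a compensation term $\varpi\|\mathcal L_\omega s\|^2$, and its gain is limited by the convergence rate of the identifier. Inequality (10) has only the shift $\mu$ and allows any gain. Its feasibility within $\mathcal U$ remains a hypothesis. The estimate need not converge, because a direction is left unmeasured only if its effect on the state stays within the tolerance.

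## 4. Worst-case plant and sampling lower bound

This section addresses challenge (b). The plant exposes $\theta_1,\dots,\theta_{p-1}$ in turn, each through a ramp. A first sample at ramp amplitude $A$ leaves that parameter uncertain by a power of $1/\log(1/A)$. The plant uses this residual to give a later ramp a concealed head start, which prevents an earlier informative sample there. Each stage thus replaces the inverse residual by a power of its logarithm, unless the controller spends an extra sample to remove a residual.

### 4.1. Encoding words in the parameters

Let $\Theta=[-1,1]^p$, $q=p-1$ and $\beta=\theta_p$. A *word* is an element $w=(w_1,\dots,w_q)$ of $W=\{\mathsf{pass},\mathsf{go},\mathsf{stop}\}^q$. Fix a bijection $\lambda:W\to\{4^{-1},\dots,4^{-|W|}\}$ and put $\lambda_*=4^{-|W|}$. Fix also distinct numbers $\beta(\mathbf w)\in[1/2,1]$ for the tuples $\mathbf w=(w^1,\dots,w^q)\in W^q$.

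For $m\ge1$, let $S_m=(\frac1{m+1},\frac1m]$. Denote its length by $\ell_m$ and its midpoint by $c_m$, and put $\eta_m=\ell_m^3$. Set also $c_0=-1/2$ and $\eta_0=1/8$. Define the intervals
$$J_{m,w}=\{c_m+\kappa\eta_m\lambda(w):\ 1/2\le\kappa\le1\},\qquad m\ge0,\ w\in W.$$
Appendix A shows that distinct intervals satisfy
$$\operatorname{dist}(J_{m,w},J_{m',w'})\ge\lambda_*\max(\eta_m,\eta_{m'}).\tag{11}$$
It also provides Lipschitz functions from $\mathbb R$ to $[0,1]$, supported in $[-2,2]$, with the following values for $1\le j\le q$.

- $\Lambda_j(0)=0$ and $\Lambda_j(\pm\beta(\mathbf w))=\lambda(w^j)$.
- On $J_{m,w}$, $\psi_j^{\rm pass}$ equals $\eta_m$ if $w_j=\mathsf{pass}$ and $0$ otherwise. The function $\psi_j^{\rm go}$ is defined likewise with $\mathsf{go}$.
- On $J_{0,w}$, $\psi_0=\eta_0\lambda(w)$ and $\psi_1=0$.
- On $J_{m,w}$ with $m\ge1$, $\psi_0=0$ and $\psi_1=2^{-m}\eta_m\lambda(w)$.

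### 4.2. Construction of the plant

The state consists of a clock $\tau$, a target $y$, a follower $z$, a scratch coordinate $r$, and *flags* $a_{j,i}$ for $0\le i<j\le q$ and $e_{j,i}$ for $1\le i<j\le q$. Initially $a_{j,j-1}=1$ and all other coordinates vanish. We have $\dot\tau=1$ and $\dot z=u$, and neither $u$ nor $z$ affects any other coordinate.

The clock lets us describe the autonomous drift as a function of time. Each part of the schedule below occupies a time interval that is open on the left and closed on the right. Coordinates other than $\tau$ and $z$ are constant unless stated otherwise.

**Assignments.** Let $a$ be $1$, a flag or a sum of flags. Let $\xi$ be $y$ or a flag not occurring in $a$, and let $\psi$ be Lipschitz with support in $[-2,2]$. The assignment $\xi\leftarrow\xi+a\psi(\theta_i)$ is the flow
$$\dot r=(\varphi_1-\varphi_3)\,a\,\theta_i,\qquad \dot\xi=\varphi_2\,\Psi(a,r).\tag{12}$$
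Here $\varphi_1,\varphi_2,\varphi_3$ are triangular pulses of integral one on three consecutive unit intervals. We set $\Psi(a,r)=a\psi(r/a)$ for $a>0$ and $\Psi=0$ for $a\le0$.

Starting from $r=0$ and $a\ge0$, this flow performs the assignment and restores $r=0$. If $a=0$, neither $r$ nor $\xi$ moves. Functions such as $\psi(\theta_i)=\theta_i$ are first cut off outside $[-1,1]$.

The plant runs stages $j=1,\dots,q$. Each stage consists of tests, a ramp and a cleanup.

**Tests.** For $i=j-1,j-2,\dots,1$, test $i$ performs the following four assignments in order:
$$a_{j,i-1}\leftarrow a_{j,i-1}+a_{j,i}\psi_j^{\rm pass}(\theta_i),\qquad e_{j,i}\leftarrow e_{j,i}+a_{j,i}\psi_j^{\rm go}(\theta_i),$$
$$y\leftarrow y+e_{j,i}\theta_j,\qquad y\leftarrow y-e_{j,i}\eta_0\Lambda_j(\beta).$$

**Ramp.** Let $t\in[0,1]$ be local time and put $A(0)=0$. On the first half of $S_m$, the function $A$ rises from $2^{-m-1}$ to $2^{-m}$ along a rescaled copy of a fixed smooth monotone step. On the second half it equals $2^{-m}$.

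Divide that second half into three equal parts. They carry triangular pulses $\varphi_{m,1},\varphi_{m,2},\varphi_{m,3}$ of height $12$, each of integral $\ell_m$. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Put
$$\chi_m(y)=2^{-m}\ell_m\,\chi\Big(\frac{2^my-c_m}{\ell_m}\Big),\qquad r_m=2^{-m}\ell_m^2 .$$
The ramp is the flow
$$\dot y=\dot A\,\theta_j-\sum_{m\ge1}\varphi_{m,2}\,r_m\Lambda_j(r/r_m),\qquad \dot r=\beta\sum_{m\ge1}(\varphi_{m,1}-\varphi_{m,3})\,\chi_m(y).\tag{13}$$

**Cleanup.** With $e_j=\sum_ie_{j,i}$, perform
$$y\leftarrow y+\big(\psi_1(\theta_j)-\theta_j/2\big),\qquad y\leftarrow y+e_j\big(\psi_0(\theta_j)-\theta_j\big).$$

**Displays.** After stage $q$ come displays $i=1,\dots,p$. Display $i$ performs $y\leftarrow y+\theta_i$ and then $y\leftarrow y-\theta_i$. The horizon $T$ is the end of display $p$.

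The drift is affine in $\theta$. Let $\bar u>0$ bound $|\dot y|$ over $[0,T]$ and $\Theta$, and set $\mathcal U=[-\bar u,\bar u]$. Appendix A verifies Assumption 1. The plant and the horizon depend only on $p$.

**Lemma 4.** *Suppose that ramp $j$ starts with $r=0$ and $y=y_0$.*

*(i) If $y_0=0$, $\Lambda_j(\beta)=\lambda(w)$ and $\theta_j\in J_{m,w}$ with $m\ge1$, then from the end of $S_m$ to the end of the ramp, $r=0$ and $y=A\theta_j-2^{-m}\eta_m\lambda(w)$.*

*(ii) If $y_0\le0$ and $\theta_j\le0$, then $r=0$ and $y=y_0+A\theta_j$ throughout the ramp.*

*(iii) If $y_0=0$, then $\|(y,r)\|\le2A$ throughout the ramp, for every $\theta\in\Theta$.*

*Proof.* For (i), consider the following path. It follows $y=A\theta_j$ and $r=0$ until the second half of $S_m$. There the first pulse takes $r$ to $r_m\beta$, the second lowers $y$ by $\ell_mr_m\lambda(w)=2^{-m}\eta_m\lambda(w)$, and the third restores $r=0$. Afterwards the path follows the stated formula.

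Along this path, for $t>0$, we have $|y/A-c_m|\le\eta_m\lambda(w)\le\ell_m/16$. Also $A=2^{-m'}$ during the pulses of any index $m'$. Hence, during those pulses, $\chi_{m'}(y)$ vanishes if $m'\ne m$ and equals $2^{-m}\ell_m$ if $m'=m$. The path therefore solves (13), and uniqueness gives (i).

Part (ii) holds because every $\chi_m$ vanishes for $y\le0$ and $\Lambda_j(0)=0$.

For (iii), the indices whose pulses have begun satisfy $2^{-m}\le A$, so their values $2^{-m}$ sum to at most $2A$. Each such index moves $y$ by at most $2^{-m}/8$ and $r$ by at most $2r_m\le2^{-m}/2$. Thus $|y|\le5A/4$ and $|r|\le A$. ∎

### 4.3. Lower bound analysis

**Theorem 2.** *For each $p\ge1$ there is $\varepsilon_1>0$ such that the following hold for the plant above, for $0<\varepsilon\le\varepsilon_1$, and for $s(x)=9\varepsilon^2-(y-z)^2$.*

*(i) The feedback $u=\bar u\operatorname{sat}((\hat y-\hat z)/\varepsilon)$ keeps $x$ in $\mathcal D$ whenever $\|\hat x-x\|\le\varepsilon$ on $[0,T]$.*

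*(ii) Every safe self-triggered controller has sample count at least $p$, even if $\sigma=0$.*

*(iii) If $1\le h\le p-1$ and $\sigma\ge1/\exp_h(\varepsilon^{-1/8})$, every safe self-triggered controller has sample count at least $2p-h$.*

*Proof.* If $y-z\ge3\varepsilon$, then $\hat y-\hat z\ge\varepsilon$, so $\dot z=\bar u\ge\dot y$. The opposite side is symmetric, which proves (i).

Choose $\varepsilon_1$ with $\varepsilon_1^{1/8}<\min\{\lambda_*/6,(13p)^{-6}\}$. Decreasing $\sigma$ only removes runs. We may therefore take $\sigma=0$ in (ii) and $\sigma=1/\exp_h(\varepsilon^{-1/8})$ in (iii). Fix a safe controller. We describe an adversary that answers its requests for samples.

**Step 1: The remaining parameters.** Each index $i\le q$ is *fresh*, *live* or *dead*, and initially all are fresh. The adversary gradually fixes letters of the words $w^1,\dots,w^q$. It makes at most one of two moves per sample.

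- To *activate* the smallest fresh index $j$, it chooses $m_j\ge0$ and $\kappa_j\in[1/2,1]$, and makes $j$ live. It may also fix the $j$th letter of the word of one smaller live index.
- To *kill* a live index $i$, it sets all unfixed letters of $w^i$ to $\mathsf{pass}$, and makes $i$ dead.

Let $\mathcal C$ be the set of $\theta\in\Theta$ such that, for some $\mathbf w$ agreeing with the fixed letters,
$$\beta=\pm\beta(\mathbf w),\qquad \theta_i=c_{m_i}+\kappa_i\eta_{m_i}\lambda(w^i)\quad\text{for every live or dead }i.\tag{14}$$
Fresh coordinates are unrestricted. The set $\mathcal C$ is never empty, and each move replaces it by a subset.

Let $j$ be the smallest fresh index, with $j=p$ if there is none. The adversary maintains two properties.

- **(P1)** Every $\theta\in\mathcal C$ agrees with all answers to within $\sigma$.
- **(P2)** At the end of stage $j-1$, we have $y=r=0$, and the flags are the same for all $\theta\in\mathcal C$. From the sample that activated $j-1$ to the end of that stage, the state depends on $\theta\in\mathcal C$ only through $w^{j-1}$.

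For $j=1$, (P2) refers to time $0$. By (P1), all $\theta\in\mathcal C$ can produce the same input and hence the same $z$. Safety therefore implies a third property.

- **(P3)** Up to the time for which the input has been selected, any two parameters in $\mathcal C$ give values of $y$ that differ by at most $6\varepsilon$.

**Step 2: The answers.** When $j\le q$, let $i$ be the largest live index, with $i=0$ if there is none. The indices $i+1,\dots,j-1$ are dead, and their words have $j$th letter $\mathsf{pass}$. Their tests in stage $j$ therefore run identically for all $\theta\in\mathcal C$. They leave $y=0$ and $a_{j,i}=\prod_{l=i+1}^{j-1}\eta_{m_l}$. If $i=0$, the ramp starts with $y=r=e_j=0$.

If $i\ge1$, the letter $w^i_j$ is still unfixed. Put
$$\bar e=\prod_{l=i}^{j-1}\eta_{m_l}.\tag{15}$$
With $w^i_j=\mathsf{stop}$, test $i$ leaves $y=e_j=0$. With $w^i_j=\mathsf{go}$, it leaves $e_j=\bar e$ and $y=\bar e\,(\theta_j-\eta_0\lambda(w^j))$. In both cases $a_{j,i-1}=0$, so only $\tau$ and $z$ move during the remaining tests.

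While $j\le q$, the controller can neither stop sampling nor request a time after the end of ramp $j$. To see this, take $w^i_j=\mathsf{stop}$ if $i\ge1$, and compare $\theta_j=0$ with $\theta_j=-1$. By Lemma 4(ii), the two values of $y$ at the end of the ramp differ by $1/2$, which would contradict (P3).

A requested time $t$ before display $p$ thus falls into one of four cases.

*Case I: $t$ is no later than the end of stage $j-1$.* Kill $j-1$ if it is live. By (P2), the state at $t$ is now the same for all $\theta\in\mathcal C$. Report it.

*Case II: $j\le q$, and $t$ lies in a test $l\ge i$ of stage $j$.* Kill $l$ if it is live. The indices $l,\dots,j-1$ are now dead with $j$th letter $\mathsf{pass}$, so $\theta_l,\dots,\theta_{j-1}$ are fixed. The flags $e_{j,l},\dots,e_{j,j-1}$ stay zero, so the assignments involving $\theta_j$ and $\beta$ move nothing. Report the common state.

*Case III: $j\le q$, and $t$ comes after the times in Cases I and II but no later than the end of ramp $j$.* Let $A$ be the ramp amplitude at $t$, with $A=0$ before the ramp. There are three subcases.

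(a) If $i=0$ and $A\le\sigma/2$, make no move. Report $y=r=0$ and the common values of the other coordinates. Lemma 4(iii) gives (P1).

(b) If $i\ge1$ and $A\le\bar e$, activate $j$ with
$$w^i_j=\mathsf{go},\qquad m_j=0,\qquad \kappa_j=\frac{\bar e}{\bar e+A}.$$
By (14) and Lemma 4(ii), at time $t$ we have $r=0$ and
$$y=(\bar e+A)\theta_j-\bar e\,\eta_0\lambda(w^j)=(\bar e+A)c_0 .$$
Report this common state.

(c) Otherwise $A>0$, and the local time lies in $S_{m-1}$ for some $m\ge2$. Thus $2^{-m}\le A\le2^{1-m}$. Activate $j$ with
$$w^i_j=\mathsf{stop}\ \ (\text{if }i\ge1),\qquad m_j=m,\qquad\kappa_j=2^{-m}/A.$$
By (14) and Lemma 4(i), at time $t$ we have $r=0$ and
$$y=A\theta_j-2^{-m}\eta_m\lambda(w^j)=Ac_m .$$
Report this common state.

After (b) or (c), the flags are the same for all $\theta\in\mathcal C$. By Lemma 4 and (14), the rest of the stage depends only on $w^j$. The ramp ends with
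$$y=(\bar e+\tfrac12)\theta_j-\bar e\,\psi_0(\theta_j)\quad\text{in (b)},\qquad y=\tfrac12\theta_j-\psi_1(\theta_j)\quad\text{in (c)}.$$
In (b) we have $e_j=\bar e$ and $\psi_1(\theta_j)=0$, and in (c) we have $e_j=0$. The cleanup therefore returns $y$ to zero in both subcases, and (P2) holds for $j+1$.

*Case IV: $j=p$, and $t$ lies in display $l\le q$.* Kill $l$ if it is live. The state at $t$ depends on $\theta\in\mathcal C$ only through $\theta_l$, which is now fixed. Report it.

**Step 3: Counting samples.** By (P1), every finite part of this play occurs in an actual run. We may therefore assume that the play is finite. We have seen that the controller cannot stop while $j\le q$. It cannot stop after $j=p$ either, until it has sampled in display $p$. Indeed, the two signs of $\beta$ give values of $y$ that differ by at least $1$ there.

End the play at the first request in display $p$, and let $H$ be the number of live indices at that moment. There have been $q$ activations and $q-H$ kills. Including the last request, the sample count is at least
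$$q+(q-H)+1=2p-1-H.\tag{16}$$
Since $H\le q$, this proves (ii).

If $l$ is still live, the first letter of $w^l$ is unfixed, because activations fix only letters in positions $2,\dots,q$. By (11), two parameters in $\mathcal C$ have values of $\theta_l$ that differ by at least $\lambda_*\eta_{m_l}$. In the middle of display $l$ we have $y=\theta_l$, so (P3) gives
$$\eta_{m_l}\le6\varepsilon/\lambda_*<\varepsilon^{7/8}.\tag{17}$$

**Step 4: Growth of the residuals.** Define the *level* of an index as the number of live indices just after its activation. Before the displays, only the largest live index is ever killed. Consequently, before the displays the live indices have levels $1,2,\dots$ in increasing order. Moreover, every index activated while $i$ is live has a higher level than $i$.

Put $X_k=\exp_{\max(h-k,0)}(\varepsilon^{-1/8})$ for $k\ge0$. This sequence is nonincreasing, $X_0=1/\sigma$, and $\ln X_{k-1}\le X_k$. We show by induction on $j$ that
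$$\eta_{m_j}\ge X_k^{-7}\qquad\text{if }j\text{ has level }k.\tag{18}$$

An activation in subcase (b) has $\eta_{m_j}=1/8$, which satisfies (18). Consider an activation in subcase (c), with $m=m_j$. If $k=1$, then $A>\sigma/2\ge X_0^{-7p}$. If $k\ge2$, all indices in (15) have level at least $k-1$, so the induction hypothesis gives $A>\bar e\ge X_{k-1}^{-7p}$. In both cases $A\le2^{1-m}$, and hence
$$m+1<2+7p\log_2X_{k-1}\le13pX_k .$$
Since $X_k\ge(13p)^6$, it follows that
$$\eta_m\ge(m+1)^{-6}\ge(13pX_k)^{-6}\ge X_k^{-7}.$$
This proves (18).

By (18), an index $j$ of level at least $h$ has $\eta_{m_j}\ge\varepsilon^{7/8}$. By (17), it cannot be live at the end. The surviving indices have distinct levels, so $H\le h-1$. Substituting this into (16) proves (iii). ∎

## 5. The exact sample count

Let $N_p(\varepsilon,\sigma)$ be the least sample count of a safe controller for the plant and safe set of Theorem 2.

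**Corollary 2.** *For each $p$, all sufficiently small $\varepsilon$, and $0\le h\le p-2$,*
$$N_p(\varepsilon,\sigma)=2p-1-h\qquad\text{whenever}\qquad\frac1{\exp_{h+1}(\varepsilon^{-1/8})}\le\sigma\le\sigma_h(\varepsilon).$$
*Moreover, $N_p(\varepsilon,\sigma)=p$ for $0\le\sigma\le\sigma_{p-1}(\varepsilon)$.*

*Proof.* For the upper bounds, apply Theorem 1 to the feedback in Theorem 2(i). The lower bounds are Theorem 2(iii), with $h+1$ in place of $h$, and Theorem 2(ii). ∎

Prediction within $\varepsilon$ yields safety on this plant. The same numbers therefore answer Problem 1 in these ranges, and safety alone is no cheaper in the worst case. For $p=3$, the number of parameters in the example of [1], they are as follows.

| Inverse sensor error $1/\sigma$ | Samples necessary and sufficient |
|---|---|
| from $\varepsilon^{-14}$ to $\exp(\varepsilon^{-1/8})$ | 5 |
| from $\exp(\varepsilon^{-7})$ to $\exp\exp(\varepsilon^{-1/8})$ | 4 |
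| at least $\exp\exp(\varepsilon^{-7})$, or exact samples | 3 |

**Remark 2.** The lower bounds concern the plant of Section 4, and a particular plant such as that of [1] may need fewer samples. They apply to every deterministic controller, including those that hold the input between samples. The upper bounds count measurements and not actuator updates. They assume exact timing and computation, and we give no bound on the work needed to select $\hat\theta$. The constants $\varepsilon_0$ and $\varepsilon_1$ are very small and have not been optimized.

## 6. Conclusion and future work

For disturbance-free Lipschitz systems with $p$ linear parameters, a finite horizon and a small tolerance, $2p-1$ samples of polynomial accuracy can replace continuous state measurement. In the worst case, each sample saved below this number costs exactly one more exponential in sensor accuracy, and no accuracy permits fewer than $p$.

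The worst-case plant is only Lipschitz, and it remains open whether bounded second derivatives shorten the tower. The exponents at the transitions, which lie between $1/8$ and $7$, and the optimal count on an infinite horizon also remain to be determined.

## Appendix A. Regularity of the worst-case plant

*Separation.* For equal $m$ and $\lambda(w')\le\lambda(w)/4$, the gap between $J_{m,w}$ and $J_{m,w'}$ is at least $\eta_m\lambda(w)/4\ge\lambda_*\eta_m$. For $m\ge1$, the interval $J_{m,w}$ lies within $\ell_m/16$ of $c_m$. Its distance from the complement of $S_m$ is thus at least $7\ell_m/16\ge\eta_m$. The distance from $J_{0,w}$ to $[0,1]$ exceeds $\eta_0$. These facts give (11).

*Decoding functions.* Each of $\psi_j^{\rm pass},\psi_j^{\rm go},\psi_0,\psi_1$ is constant on $J_{m,w}$ with a value in $[0,\eta_m]$. By (11), it is $\lambda_*^{-1}$-Lipschitz on the union of these intervals. Each $\Lambda_j$ is prescribed on a finite set. A real Lipschitz function on a subset of $\mathbb R$ extends to $\mathbb R$ with the same constant [19]. We truncate each extension to $[0,1]$ and multiply it by a Lipschitz cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

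*Assignments.* For $a>0$, almost everywhere,
$$|\partial_r\Psi|\le\operatorname{Lip}\psi,\qquad|\partial_a\Psi|\le\sup|\psi|+2\operatorname{Lip}\psi .$$
Also $|\Psi|\le a\sup|\psi|$, so $\Psi$ is continuous at $a=0$. It is therefore Lipschitz on $\mathbb R^2$, and (12) is locally Lipschitz.

*Ramps.* On $S_m$ we have $\ddot A=O(2^{-m}\ell_m^{-2})$, which is bounded in $m$. The $m$th terms of the sums in (13) have Lipschitz constant $O(1)$ in $(y,r)$ and $O(2^{-m})$ in time. The right sides of (13) vanish at the endpoints of each $S_m$, and tend to zero uniformly on $S_m$ as $m\to\infty$. Hence (13) is Lipschitz in $(\tau,y,r)$.

The whole drift is thus locally Lipschitz with linear growth. All trajectories with $\theta\in\Theta$ and $u\in\mathcal U$ remain in a fixed box on $[0,T]$. Composing $f$ and $\omega$ with the nearest-point projection onto this box leaves those trajectories unchanged and makes both maps bounded and globally Lipschitz. Since $\rho$ is constant, Assumption 1 holds.
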